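# What is the law of the Airy–Green function? Exact formulas for the real spiked transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bykhovskaya, Gorin and Sodin describe a critical signal in four real signal plus noise models through one random meromorphic function, the Airy–Green function $\mathcal G$. We compute its distribution at a real point. The characteristic function of $\mathcal G(x)$ is a single integral of Airy functions, and it interpolates between the Cauchy and Gaussian laws. The joint law of $\mathcal G(x)$ and the number of poles above $x$ is a Gaussian transform of the Jimbo–Miwa wave function of Painlevé II. In particular, the real Baik–Ben Arous–Péché distribution has a linear Painlevé representation, as the complex and quaternionic ones do. We deduce its lower tail, including the constant factor.

## 1. Introduction

### 1.1. Motivation

A signal near the detection threshold produces a largest eigenvalue that is neither Gaussian nor Tracy–Widom distributed (Baik, Ben Arous and Péché, 2005). Bykhovskaya, Gorin and Sodin (2025), henceforth BGS, show that one limit serves spiked Wigner matrices, spiked covariance matrices, factor models and canonical correlations. The limit is the largest root $\mathcal T(\Theta)$ of the equation $\mathcal G(w)=-\Theta$, where $\Theta$ is the rescaled signal strength. Their confidence intervals invert the quantiles of $\mathcal T(\Theta)$, which they obtain by simulation.

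This paper asks for the distribution of $\mathcal G(x)$ itself. In the bulk of the spectrum, the corresponding Green function has a Cauchy law for very general reasons (Fyodorov and Sommers, 1997; Aizenman and Warzel, 2015). The general argument uses translation invariance, which fails at the edge. It is therefore not clear in advance that any formula should exist.

### 1.2. Results

Theorem 3.1 gives the characteristic function of $\mathcal G(x)$ in terms of Airy functions.

Theorem 3.3 gives the joint law of $\mathcal G(x)$ and the number of poles above $x$. Equivalently, it gives the distribution of every root of $\mathcal G(w)=-\Theta$. For the largest root the answer is

$$
\mathbb P\bigl(\mathcal T(\Theta)\le x\bigr)=\frac{\sqrt{F_2(x)}}{\mathbf i\sqrt{2\pi}}\int_{e^{-\mathbf i\pi/3}\infty}^{e^{\mathbf i\pi/3}\infty}\zeta\,h(x,\zeta)\,e^{\Theta(x+\zeta^2)/2-\Theta^3/6}\,d\zeta. \tag{1.1}
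$$

Here $F_2$ is the GUE Tracy–Widom distribution function. The function $h$ is the suitably normalized solution of

$$
h_{xx}=\tfrac14\bigl(x+\zeta^2+2\zeta q(x)+3q(x)^2\bigr)h
$$

that vanishes at $x=-\infty$, and $q$ is the Hastings–McLeod function.

### 1.3. Statistical contributions

For complex data, Baik (2006) expressed the critical distribution through a linear system attached to Painlevé II, introduced by Baik and Rains (2001). Bloemendal and Virág (2013) characterized the distribution for every $\beta>0$ by a parabolic equation. They solved that equation for $\beta=2,4$ with the same linear system.

Applications mostly concern real data, $\beta=1$, which that solution does not cover. The available exact result is due to Mo (2012). It is a contour integral whose integrand contains the square root of a determinant built from further Painlevé quantities.

Formula (1.1) is linear in the solution of one scalar equation. This yields a closed system of four linear differential equations for the distribution function (Corollary 3.4) and its exact lower tail (Corollary 3.5). By BGS, Theorem 4.6, these results apply to the critical limit in all four of their models.

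Recent work on the critical window treats eigenvectors (Bao, Wang and Zhu, 2026) and corners processes (Landon and Stojimirovic, 2026). We know of no earlier formula for the law of $\mathcal G(x)$, and of no earlier linear Painlevé representation for $\beta=1$.

### 1.4. Mathematical contributions

We follow the strategy of Bloemendal and Virág: exhibit a solution of their equation and identify it by a martingale argument. The new step is finding the solution.

Write their distribution function as

$$
\int \zeta\, Z(x,\zeta)\,e^{\beta(\Theta(x+\zeta^2)/2-\Theta^3/6)}\,d\zeta .
$$

This is an edge version of the rank-one contour integral used by Mo (2012) and Wang (2012), with spectral variable $x+\zeta^2$. The parabolic equation formally becomes

$$
Z_x=\frac1{2\beta}\Bigl(Z_{\zeta\zeta}+\frac{\beta-1}{\zeta}Z_\zeta\Bigr)-\frac\beta2(\zeta^4+x\zeta^2)Z .
$$

At $\beta=1$ the singular term disappears. The remaining equation is solved by the linear system of Jimbo and Miwa (1981) for the Hastings–McLeod function, which differs from the Baik–Rains system.

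That Painlevé wave functions solve such heat equations is an observation of Suleimanov (2008). Rumanov (2015) used related ideas for even $\beta$. Without a spike, Theorem 3.3 reduces to the GOE counting formulas of Dieng (2005) and Forrester (2006). Theorem 3.1 evaluates an average of half-integer powers of characteristic polynomials. Bulk averages of this kind were studied by Fyodorov and Nock (2015).

### 1.5. Outline of the paper

Section 2 defines the objects involved, and Section 3 states the formulas. Section 4 compares one of them with the simulations of BGS, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. The Airy–Green function and Painlevé II

### 2.1. The function $\mathcal G$ and its roots

Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ point process. Its intensity is

$$
\rho(x)=\mathrm{Ai}'(x)^2-x\,\mathrm{Ai}(x)^2+\tfrac12\mathrm{Ai}(x)\Bigl(1-\int_x^\infty \mathrm{Ai}\Bigr). \tag{2.1}
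$$

Let $\xi_j$ be i.i.d. standard Gaussians, independent of the points.

**Proposition** (BGS, Sections 4.1, 8.1 and 8.3). *Almost surely,*

$$
\mathcal G(w)=\lim_{L\to\infty}\Bigl[\sum_{\mathfrak a_j>-L}\frac{\xi_j^2}{w-\mathfrak a_j}-\frac2\pi\sqrt L\Bigr]
$$

*exists and is meromorphic. It decreases from $+\infty$ to $-\infty$ between consecutive poles and on $(\mathfrak a_1,\infty)$. Moreover,*

$$
x^{1/4}\bigl(\mathcal G(x)+\sqrt x\bigr)\xrightarrow{d}\mathcal N(0,1),\qquad x\to+\infty. \tag{2.2}
$$

*Let $\lambda_j$ be the eigenvalues of an $N\times N$ GOE matrix with limiting spectrum $[-2,2]$, and put $\mathfrak a_{j,N}=N^{2/3}(\lambda_j-2)$. Then*

$$
\mathcal G_N(w)=\sum_{j=1}^N\frac{\xi_j^2}{w-\mathfrak a_{j,N}}-N^{1/3}
$$

*converges in law to $\mathcal G$, jointly with its poles and locally uniformly away from them.*

For real $x$ and $\Theta$, define

$$
n_{-\infty}(x)=\#\{j:\mathfrak a_j>x\},\qquad n_\Theta(x)=n_{-\infty}(x)+\mathbf 1\{\mathcal G(x)>-\Theta\}.
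$$

Thus $n_\Theta(x)$ counts the roots of $\mathcal G=-\Theta$ above $x$. In particular, $\mathcal T(\Theta)\le x$ if and only if $n_\Theta(x)=0$. The laws of these counts determine the joint law of $n_{-\infty}(x)$ and $\mathcal G(x)$, because

$$
\mathbb P\bigl(n_{-\infty}(x)=m,\ \mathcal G(x)\le-\Theta\bigr)=\mathbb P\bigl(n_\Theta(x)\le m\bigr)-\mathbb P\bigl(n_{-\infty}(x)<m\bigr). \tag{2.3}
$$

### 2.2. Painlevé II and its wave functions

**Proposition** (Ablowitz and Segur, 1977; Hastings and McLeod, 1980; Deift and Zhou, 1995). *For $k\in[-1,1]$, the equation $q''=xq+2q^3$ has a unique solution $q=q_k$ with $q\sim k\,\mathrm{Ai}$ and $q'\sim k\,\mathrm{Ai}'$ at $+\infty$, where $q_0=0$. It is real and has no real poles, and $q_{-k}=-q_k$. The solution $q_1$ is positive, and $q_1(x)=\sqrt{-x/2}\,(1+O(|x|^{-3}))$ as $x\to-\infty$.*

Put

$$
\mu(x)=\int_x^\infty q,\qquad R(x)=\int_x^\infty q^2=q'^2-xq^2-q^4,\qquad D(x)=\exp\Bigl(-\frac12\int_x^\infty R\Bigr).
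$$

For $k=1$ we have $D=\sqrt{F_2}$, and $F_1=De^{-\mu/2}$ is the distribution function of $\mathfrak a_1$ (Tracy and Widom, 1996).

For $x\in\mathbb R$ and $\zeta\in\mathbb C$, consider the Jimbo–Miwa system in scalar form:

$$
h_{xx}=\tfrac14\bigl(x+\zeta^2+2q\zeta+3q^2\bigr)h,\qquad h_\zeta=2(\zeta-q)h_x+q'h. \tag{2.4}
$$

**Proposition 2.1.** *The solutions of (2.4) are entire in $\zeta$ and form a two-dimensional space. There are unique solutions $h^+$ and $h^-$ such that*

$$
h^\pm(x,\zeta)\sim\zeta^{-1/2}e^{\zeta^3/3+x\zeta/2-\mu(x)/2},\qquad \zeta\to\infty,\quad 0\le\pm\arg\zeta\le\pi/3 .
$$

*Their difference is $O(e^{-\zeta^3/4})$ as $\zeta\to+\infty$. For $k=1$ they coincide. Their common value $h$ is then, up to a constant factor, the only solution that tends to zero as $x\to-\infty$.*

## 3. Exact formulas

### 3.1. The law of $\mathcal G(x)$

Let

$$
f(z)=2^{-1/6}\sqrt\pi\,(\mathrm{Bi}-\mathbf i\,\mathrm{Ai})(2^{-2/3}z).
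$$

This is the solution of $f''=zf/4$ with $f(z)\sim z^{-1/4}e^{z^{3/2}/3}$ in the closed upper half-plane.

**Theorem 3.1.** *For $\operatorname{Im}w\ge0$ and $t\ge0$,*

$$
\mathbb E\,e^{-\mathbf it\mathcal G(w)}=2e^{-\mathbf i\pi/4}\int_0^\infty\frac{\partial}{\partial z}\Bigl[\bigl(2\mathrm{Ai}(w)f'(z)-\mathrm{Ai}'(w)f(z)\bigr)f(z+2\mathbf it)\Bigr]_{z=w+\mathbf ir^2}dr. \tag{3.1}
$$

For real $w$, negative $t$ is covered by complex conjugation, so (3.1) determines the law of $\mathcal G(w)$. The Gaussian end of this family is (2.2). The other end recovers the bulk law.

**Corollary 3.2.** *As $x\to-\infty$, $\mathcal G(x)/\sqrt{|x|}$ converges in law to a standard Cauchy variable.*

### 3.2. The transition process and the other roots

Set

$$
z=x+\zeta^2,\qquad K=\exp\bigl(\Theta z/2-\Theta^3/6\bigr).
$$

Let $\ell[h]$ be a linear combination of $h$ and its derivatives, with coefficients polynomial in $\zeta$. Define

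$$
\langle\ell[h]\rangle=\frac1{\mathbf i\sqrt{2\pi}}\left(\int_0^{e^{\mathbf i\pi/3}\infty}\!\ell[h^+]K\,d\zeta-\int_0^{e^{-\mathbf i\pi/3}\infty}\!\ell[h^-]K\,d\zeta+\int_0^{\infty}\!\ell[h^--h^+]K\,d\zeta\right). \tag{3.2}
$$

**Theorem 3.3.** *Let $k\in[-1,1]$ and $x,\Theta\in\mathbb R$, and write $n=n_\Theta(x)$. Then, with $0^0=1$,*

$$
\mathbb E\bigl[(1-k)^{\lceil n/2\rceil}(1+k)^{\lfloor n/2\rfloor}\bigr]=D(x)\,\langle\zeta h\rangle=:\Phi_k(x,\Theta). \tag{3.3}
$$

*The case $k=1$ is formula (1.1).*

To obtain the ordinary generating function, take $s\in[0,1]$, $k=\sqrt{1-s^2}$ and $\kappa=\sqrt{(1-s)/(1+s)}$. Considering even and odd $n$ separately gives

$$
\mathbb E\,s^{\,n}=\tfrac{1+\kappa}2\,\Phi_k+\tfrac{1-\kappa}2\,\Phi_{-k}.
$$

Together with (2.3), this gives the joint law of $n_{-\infty}(x)$ and $\mathcal G(x)$.

The next statement is the real counterpart of the Baik–Rains system.

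**Corollary 3.4.** *Take $k=1$, and let $I_j=\langle\zeta^jh\rangle$ and $J=\langle h_x\rangle$. Then $\mathbb P(\mathcal T(\Theta)\le x)=\sqrt{F_2(x)}\,I_1$, and*

$$
\begin{aligned}
\partial_xI_0&=\tfrac\Theta2I_0+J, &\qquad \partial_xI_2&=q^2J-\tfrac12(1+qq')I_0-\tfrac12(q'+\Theta q)I_1,\\
\partial_xI_1&=qJ-\tfrac12q'I_0, & \partial_xJ&=\tfrac\Theta2J+\tfrac14\bigl((x+3q^2)I_0+2qI_1+I_2\bigr).
\end{aligned}
$$

### 3.3. The lower tail

The lower tail of $\mathcal T(\Theta)$ determines the upper confidence limit for the signal strength.

**Corollary 3.5.** *Fix $\Theta_0$. For $x\le0$ and $\Theta\le\Theta_0$, put $a=\sqrt{\Theta^2/4-x/2}$ and $\zeta_*=a-\Theta/2$. Uniformly as $a\to\infty$,*

$$
\mathbb P\bigl(\mathcal T(\Theta)\le x\bigr)=\frac{F_1(x)\,\zeta_*}{\sqrt{2a\bigl(\zeta_*+\sqrt{-x/2}\bigr)}}\exp\Bigl(-\frac23a^3+\frac{x\Theta}4-\frac{\Theta^3}{12}\Bigr)\bigl(1+O(a^{-1})\bigr). \tag{3.4}
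$$

Baik, Buckingham and DiFranco (2008) proved that, as $x\to-\infty$,

$$
F_1(x)\sim2^{-11/48}e^{\zeta_{\rm R}'(-1)/2}|x|^{-1/16}e^{-|x|^3/24-|x|^{3/2}/(3\sqrt2)},
$$

where $\zeta_{\rm R}$ is the Riemann zeta function. For a signal exactly at the threshold, (3.4) therefore gives

$$
\mathbb P\bigl(\mathcal T(0)\le x\bigr)\sim2^{-59/48}e^{\zeta_{\rm R}'(-1)/2}\,|x|^{-1/16}\exp\Bigl(-\frac{|x|^3}{24}-\frac{\sqrt2}3|x|^{3/2}\Bigr).
$$

## 4. Numerical illustration

The leading term of (3.4) can be checked against the tables of BGS. We take two values of $x$ for which their Table 2 lists $F_1(x)$. We then read from their Table 1 the values of $\Theta$ at which $x$ is a simulated quantile, interpolating linearly in the last two rows.

| $x$ | $F_1(x)$ | $\Theta$ | Simulated probability | Leading term of (3.4) |
|---|---|---|---|---|
| $-3.18$ | $0.05$ | $-2.50$ | $0.025$ | $0.0249$ |
| $-3.52$ | $0.025$ | $-0.65$ | $0.005$ | $0.0049$ |
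| $-3.18$ | $0.05$ | $0.28$ | $0.005$ | $0.0047$ |

The agreement is close, although $a$ is only between $1.2$ and $1.8$. This comparison plays no role in the proofs.

## 5. Conclusion

The law of the Airy–Green function at a real point is explicit. Airy functions suffice for its marginal distribution, and Painlevé II enters when the number of poles is also recorded. As a result, the quantiles needed for inference on a critical signal are determined by ordinary differential equations.

The formulas concern one point and one critical spike. We do not obtain joint laws at several points, or the full two-dimensional law of $\mathcal G(w)$ for nonreal $w$.

## 6. Appendix A: The Painlevé formulas

Positive constants $c,C$ may change from line to line. They may depend on $k$ and on a fixed lower bound $x_0$ for $x$. We write

$$
Q=\tfrac14(z+2q\zeta+3q^2),\qquad \mathcal L=\partial_x+2\partial_\Theta^2+(\Theta^2-x)\partial_\Theta .
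$$

### 6.1. A diffusion that counts the roots

Start the diffusion

$$
dX_t=(X_t^2-t)\,dt+2\,dB_t
$$

at $X_x=\Theta\in[-\infty,\infty)$. Each time it explodes to $+\infty$, restart it from the entrance boundary $-\infty$.

We use the following result of Bloemendal and Virág (2013, Theorem 1.5 and Section 4), whose diffusion is $-X$. Add a rank-one spike of strength $\theta=1+\Theta N^{-1/3}$ to the GOE matrix. The $j$th largest eigenvalue, centered at $2$ and multiplied by $N^{2/3}$, converges in law. Its limiting distribution function at $x$ is the probability of fewer than $j$ explosions. The unspiked case corresponds to $\Theta=-\infty$ (Ramírez, Rider and Virág, 2011).

**Lemma 6.1.** *The total number of explosions has the law of $n_\Theta(x)$. In particular, it is finite.*

*Proof.* By orthogonal invariance, the spike direction may be taken to be $\xi/|\xi|$ in the eigenbasis of the noise. By the rank-one eigenvalue equation, the number of spiked eigenvalues above $2+xN^{-2/3}$ is

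$$
\#\{j:\mathfrak a_{j,N}>x\}+\mathbf 1\Bigl\{\frac N{|\xi|^2}\bigl(1+N^{-1/3}\mathcal G_N(x)\bigr)>\frac1\theta\Bigr\}.
$$

Almost surely $x$ is not a pole of $\mathcal G$. Conditioning on everything except $\xi_1$ shows that $\mathcal G(x)$ has no atoms. Since $|\xi|^2/N=1+O_{\mathbb P}(N^{-1/2})$, the displayed count converges in law to $n_\Theta(x)$. This limit law is continuous in $x$, so it agrees with the one above for every $x$. For $\Theta=-\infty$, omit the indicator. ∎

### 6.2. The wave functions

Put $A=2(\zeta-q)$. The two equations (2.4) are compatible if

$$
Q_\zeta=AQ_x+2A_xQ-\tfrac12A_{xxx}.
$$

The right side equals $\frac12(\zeta-q)-q'(x+6q^2)+q'''$. By the Painlevé equation this is $\frac12(\zeta+q)=Q_\zeta$. Hence the solutions form a two-dimensional space and are entire in $\zeta$. Differentiating the second equation of (2.4) gives

$$
h_{x\zeta}=\tfrac12(\zeta+q)(z+q^2)h-q'h_x,\qquad h_{\zeta\zeta}=2h_x+(\zeta^2z+R)h. \tag{6.1}
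$$

We use the Liouville–Green theorem in the following form (Olver, 1974, Chapter 6). Suppose that on an interval $Q$ does not vanish and has a continuous square root with nonnegative real part. Suppose also that

$$
V=\int\bigl(|Q''||Q|^{-3/2}+|Q'|^2|Q|^{-5/2}\bigr)dx
$$

is small. Then $u''=Qu$ has solutions

$$
u_\pm=Q^{-1/4}e^{\pm\int\sqrt Q}(1+\varepsilon_\pm),\qquad |\varepsilon_\pm|+|Q|^{-1/2}|\varepsilon_\pm'|\le CV. \tag{6.2}
$$

Set $E_\pm=z^{-1/4}\exp\bigl(\pm(z^{3/2}/3-\mu/2)\bigr)$. The next two lemmas complete the proof of Proposition 2.1.

**Lemma 6.2.** *There are solutions $h^\pm,h^0$ of (2.4) and a constant $\sigma_k$ such that $h^--h^+=\mathbf i\sigma_kh^0$ and the following hold.*

*(a) For each $x_0$, uniformly in $x\ge x_0$ as $\zeta\to\infty$,*

$$
h^\pm=E_+\bigl(1+O(|\zeta|^{-1})\bigr)\quad(0\le\pm\arg\zeta\le\pi/3),\qquad h^0=E_-\bigl(1+O(\zeta^{-1})\bigr)\quad(\zeta>0).
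$$

*(b) In the same ranges,*

$$
|h^\pm|+|z|^{-1/2}|h^\pm_x|\le C|E_+|,\qquad |h^0|+|z|^{-1/2}|h^0_x|\le C|E_-|.
$$

*For all sufficiently large $x$, these bounds hold down to $\zeta=0$.*

*Proof.* **Step 1: fixed $x$.** Put $\chi=2h_x-(\zeta+q)h$ and $v=q'-q^2-x/2$. By (2.4) and (6.1),

$$
\partial_\zeta\begin{pmatrix}h\\ \chi\end{pmatrix}=\begin{pmatrix}\zeta^2+v+x/2&\zeta-q\\-2v(\zeta+q)-1&-\zeta^2-v-x/2\end{pmatrix}\begin{pmatrix}h\\ \chi\end{pmatrix}.
$$

One formal solution has $\chi/h=-v\zeta^{-1}-(vq+\frac12)\zeta^{-2}+\cdots$. For it,

$$
h_\zeta/h=\zeta^2+x/2-1/(2\zeta)+O(\zeta^{-2}).
$$

The other has $h/\chi=-1/(2\zeta)+\cdots$, and its power of $\zeta$ is fixed by the vanishing trace. Thus the two formal solutions satisfy

$$
h=\zeta^{-1/2}e^{\pm(\zeta^3/3+x\zeta/2)}\bigl(1+O(\zeta^{-1})\bigr),\qquad h_x=\pm\tfrac12\zeta h\bigl(1+O(\zeta^{-1})\bigr). \tag{6.3}
$$

The leading matrix has distinct eigenvalues, so the classical theory applies (Wasow, 1965, Chapter IV). In each of the six sectors where $\operatorname{Re}\zeta^3$ has constant sign, the decaying solution is unique up to a factor. It retains its formal expansion in the two adjacent sectors.

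At $x=x_0$, choose $h^\pm$ to decay in $\pi/6<\pm\arg\zeta<\pi/2$, and choose $h^0$ to decay in $|\arg\zeta|<\pi/6$. Normalize them so that (a) holds at $x_0$. On the positive axis $h^+$ and $h^-$ have the same growing asymptotics. Their difference is therefore a multiple of $h^0$, which defines $\sigma_k$.

**Step 2: propagation in $x$.** Let $|\zeta|$ be large, $|\arg\zeta|\le\pi/3$ and $x\ge x_0$. Then $|z|\asymp|\zeta|^2+|x|$, and

$$
Q_x=O(1+|\zeta|e^{-x}),\qquad Q_{xx}=O(|\zeta|e^{-x}),\qquad \sqrt Q=\tfrac12\sqrt z+\tfrac12q+O(e^{-x}/|\zeta|).
$$

Hence $V=O(|\zeta|^{-2})$ on $[x_0,\infty)$. After normalization, the solutions (6.2) satisfy

$$
u_\pm=E_\pm\bigl(1+O(|\zeta|^{-1})\bigr),\qquad u_\pm'=\pm\tfrac12\sqrt z\,u_\pm\bigl(1+O(|\zeta|^{-1})\bigr).
$$

Write $h^\pm=c_+u_++c_-u_-$. By (6.3), $c_+=1+O(|\zeta|^{-1})$ and $|c_-u_-(x_0)|\le C|u_+(x_0)|/|\zeta|$. For $x\ge x_0$, the ratio $|u_-/u_+|$ is at most $C$ times its value at $x_0$. This proves (a) and (b) for $h^\pm$ and large $|\zeta|$. By uniqueness of the decaying solutions, $h^\pm$ do not depend on $x_0$.

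**Step 3: the solution $h^0$.** Choose a nonzero solution $g$ of (2.4) such that $g(x,0)$ and $g_x(x,0)$ are $O(e^{-cx^{3/2}})$ at $+\infty$. For bounded $\zeta$, the $\zeta$-system for $(g,g_x)$ has coefficients $O(x)$. Gronwall's inequality loses only a factor $e^{Cx}$, so $g(x,\zeta)\to0$ for every $\zeta$.

Consequently, for large positive $\zeta$, $g(\cdot,\zeta)$ is a nonzero multiple of $u_-$. At $x_0$, (2.4) then gives $g_\zeta/g\sim-\zeta^2$. Thus $g$ is a multiple of $h^0$, and so $h^0(\cdot,\zeta)$ is a multiple of $u_-$. Comparing the two at $x_0$ proves (a) and (b) for $h^0$ and large $\zeta$.

**Step 4: bounded $\zeta$.** Apply (6.2) on $[x_1,\infty)$ with $x_1$ large. By compactness, the coefficients of our solutions in the basis $u_\pm$ are bounded. For $h^0$ the coefficient of $u_+$ vanishes by Step 3. This gives the last assertion of (b). ∎

**Lemma 6.3.** *For $k=1$, we have $h^+=h^-=h$, and $h$ tends to zero as $x\to-\infty$. Uniformly in $x\le0$ as $\zeta\to\infty$ with $|\arg\zeta|\le\pi/3$,*

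$$
D(x)h(x,\zeta)=F_1(x)\,(\zeta+q(x))^{-1/2}e^{\zeta^3/3+x\zeta/2}\bigl(1+O(|\zeta|^{-1})\bigr). \tag{6.4}
$$

*Proof.* Write $m=1+|x|$. The asymptotics of $q$ give $x+2q^2=O(m^{-2})$. Hence $q''=O(m^{-3/2})$, and comparing $q'(x)$ with $q(x+1)-q(x)$ gives $q'=O(m^{-1/2})$.

Since $q>0$, we have $p:=|\zeta+q|\asymp|\zeta|+\sqrt m$. Also $4Q=(\zeta+q)^2+x+2q^2$, so

$$
Q_x=O(pm^{-1/2}),\qquad Q_{xx}=O(pm^{-3/2}),\qquad \sqrt Q=\tfrac12(\zeta+q)+O(m^{-2}/|\zeta|).
$$

Thus $V=O(|\zeta|^{-2})$ on $(-\infty,0]$. At $-\infty$ the solution $u_+$ decays and $u_-$ grows.

At $\zeta=0$ we have $Q\sim|x|/8$. Choose a nonzero solution $g$ of (2.4) with $g(x,0)$ and $g_x(x,0)$ of order $O(e^{-c|x|^{3/2}})$ at $-\infty$. For bounded $\zeta$, the $\zeta$-system for $(g,m^{-1/2}g_x)$ has coefficients $O(m)$. By Gronwall's inequality, $g$ decays at $-\infty$ for every $\zeta$.

For large $\zeta$ in the sector, $g(\cdot,\zeta)$ is therefore a nonzero multiple of $u_+$. At $x=0$ this gives $g_\zeta/g\sim\zeta^2$, so $g$ decays along both rays $\arg\zeta=\pm\pi/3$. It is thus proportional to both $h^+$ and $h^-$, and their normalizations force $h^+=h^-$.

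Finally, $h(x,\zeta)=h(0,\zeta)u_+(x)/u_+(0)$. Inserting (6.2) and Lemma 6.2(a) gives (6.4). ∎

### 6.3. The parabolic equation and its boundary values

The three solutions in (3.2), taken with their signs, add up to zero. This has two consequences. The common starting point of the contours can be moved freely, and total derivatives $\partial_\zeta(\ell[h]K)$ contribute zero. Lemma 6.2 justifies differentiation under the integrals.

**Lemma 6.4.** *We have $\mathcal L\Phi_k=0$. Moreover, $M=\langle\zeta h\rangle$ satisfies*

$$
-\partial_\Theta M=\tfrac12\bigl\langle(qz+q^2\zeta+q^3-\Theta q')h\bigr\rangle+(\Theta q-q')\langle h_x\rangle. \tag{6.5}
$$

*Proof.* Put $Z=Dh$. Since $D'=RD/2$, (6.1) gives $Z_x=\frac12Z_{\zeta\zeta}-\frac12\zeta^2zZ$. Direct differentiation gives

$$
\mathcal L(\zeta K)=\tfrac12\bigl(\zeta^2z-\Theta^2\zeta^2-3\Theta\bigr)\zeta K=\tfrac12\zeta^2z\,\zeta K-\tfrac12(\zeta K)_{\zeta\zeta}.
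$$

Therefore

$$
\mathcal L(Z\zeta K)=\tfrac12\partial_\zeta\bigl[Z_\zeta\,\zeta K-Z(\zeta K)_\zeta\bigr],
$$

which proves the first claim. The second follows from

$$
\partial_\zeta\bigl[(h_x-\tfrac\Theta2h)K\bigr]=\partial_\Theta(\zeta hK)+\bigl[\tfrac12(qz+q^2\zeta+q^3-\Theta q')h+(\Theta q-q')h_x\bigr]K,
$$

a consequence of (2.4) and (6.1). ∎

Every term on the right of (6.5) contains $q$ or $q'$. This cancels the exponential growth of $h^\pm$ in the next proof.

**Lemma 6.5.** *For each $x_0$, the following hold.*

1. *$M\to e^{-\mu(x)/2}$ as $\Theta\to-\infty$, uniformly in $x_0\le x\le\Theta^2/2$.*
2. *$M\to\sigma_ke^{\mu(x)/2}$ as $\Theta\to+\infty$, locally uniformly in $x$.*
3. *$M$ is bounded on $[x_0,\infty)\times\mathbb R$. It tends to $1$ whenever $x\to+\infty$ and $x^{1/4}(\sqrt x-\Theta)\to+\infty$.*

*Proof.* The exponents of $E_\pm K$, apart from $\mp\mu/2$, are

$$
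S_+(z)=-\tfrac16(\Theta-2\sqrt z)(\Theta+\sqrt z)^2,\qquad S_-(z)=-\tfrac16(\Theta+2\sqrt z)(\Theta-\sqrt z)^2 .
$$

For $z_0>0$ and $t\ge0$, differentiation in $t$ shows that

$$
\operatorname{Re}(z_0\pm\mathbf it)^{3/2}\le z_0^{3/2}-\frac{ct^2}{\sqrt{z_0+t}},\qquad \operatorname{Re}(z_0+te^{\pm2\pi\mathbf i/3})^{3/2}\le z_0^{3/2}-ct\sqrt{z_0+t}. \tag{6.6}
$$

**Part 1.** Move the starting point to $\zeta=\sqrt{\Theta^2-x}$, and deform the complex contours to $z=\Theta^2\pm\mathbf it$. On all three contours $|\zeta|\ge|\Theta|/\sqrt2$. The complex contours contribute

$$
\frac{e^{-\mu/2}}{2\sqrt{2\pi}}\int_{\mathbb R}z^{-1/4}e^{S_+(z)}\bigl(1+O(|\Theta|^{-1})\bigr)\,dt,\qquad z=\Theta^2+\mathbf it .
$$

At $z=\Theta^2$ we have $S_+=S_+'=0$ and $S_+''=1/(4|\Theta|)$. Rescale $t$ by $\sqrt{|\Theta|}$ and use (6.6) for domination. The integral tends to $\sqrt{8\pi}$. On the real contour $S_-\le-z^{3/2}/6$, so its contribution tends to zero.

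**Part 2.** Use the contours in (3.2). On the complex rays $\operatorname{Re}\zeta^2\le0$, so they contribute $O(e^{\Theta x/2-\Theta^3/6})$. By Laplace's method at $z=\Theta^2$, the real contour contributes

$$
\frac{\sigma_ke^{\mu/2}}{2\sqrt{2\pi}}\int_0^\infty z^{-1/4}e^{S_-(z)}dz+o(1)=\sigma_ke^{\mu/2}+o(1).
$$

**Part 3.** Parts 1 and 2 give boundedness for $x$ in a compact set. Let $x$ be large. Part 1 also covers $\Theta\le-\sqrt{2x}$.

For $\Theta\ge2\sqrt x$ we have $S_+(x)\le0$. By Lemma 6.2(b) and (6.6), the complex rays in (3.2) contribute $O(1)$. The real contour contributes at most

$$
C\int_0^\infty s^{1/2}e^{-\Theta(s-\Theta)^2/6}ds\le C.
$$

In the remaining range $-\sqrt{2x}\le\Theta\le2\sqrt x$, we estimate (6.5). Write $r=|\zeta|$. By Lemma 6.2(b) and the asymptotics of $q$ and $q'$, the integrands are bounded by

$$
Cx^{-1/2}(x+r^2)\exp\bigl(-\tfrac23x^{3/2}+\operatorname{Re}S_\pm(z)\bigr),
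$$

with the plus sign on the complex contours and the minus sign on the real one. Note that $S_+(x)-\frac23x^{3/2}=S_-(x)$. There are three contributions to consider.

- On the real contour, $S_-(z)\le-c\sqrt z(\Theta-\sqrt z)^2$. Its contribution is $O(e^{-cx^{3/2}})$.
- If $\Theta\le0$, rotate the complex rays to $\arg\zeta=\pm\pi/4$. By the first bound in (6.6), they contribute at most $Cx^Ce^{S_-(x)}=O(e^{-cx^{3/2}})$.
- If $\Theta\ge0$, keep the rays $\arg\zeta=\pm\pi/3$. The second bound in (6.6) gives $\operatorname{Re}S_+(z)\le S_+(x)-c\sqrt x\,r^2$. They contribute at most $Cx^{1/4}e^{S_-(x)}$.

Altogether,

$$
|\partial_\Theta M|\le Cx^{1/4}e^{-\sqrt x(\Theta-\sqrt x)^2/3}+Ce^{-cx^{3/2}}.
$$

Integrate this bound from $\Theta=-\sqrt{2x}$, where $M=1+o(1)$ by Part 1. Both assertions follow. ∎

### 6.4. Proofs of Theorem 3.3 and its corollaries

*Proof of Theorem 3.3.* Define $\Phi_k(x,-\infty)=D(x)e^{-\mu(x)/2}$. The function $D$ is even in $k$ and $\mu$ is odd, so Lemma 6.5 gives

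$$
\Phi_k(x,+\infty)=\sigma_k\Phi_{-k}(x,-\infty).
$$

Start $X$ from a finite $\Theta$ at time $x$, and let $\tau$ be its first explosion time. By Lemmas 6.4 and 6.5, $\Phi_k(t,X_t)$ is a bounded martingale up to $\tau$.

We first find its limit on $\{\tau=\infty\}$. Let $F(t,\Theta)$ be the probability of never exploding from $(t,\Theta)$. By Lévy's zero–one law, $F(t,X_t)\to1$ on this event. By Lemma 6.1,

$$
F(t,\Theta)\le\mathbb P(\mathcal G(t)\le-\Theta).
$$

Hence (2.2) forces $t^{1/4}(\sqrt t-X_t)\to+\infty$, and Lemma 6.5 gives $\Phi_k(t,X_t)\to1$. Optional stopping now yields

$$
\Phi_k(x,\Theta)=\mathbb P(\tau=\infty)+\sigma_k\,\mathbb E\bigl[\Phi_{-k}(\tau,-\infty);\,\tau<\infty\bigr]. \tag{6.7}
$$

This also holds for $\Theta=-\infty$: apply it at time $x+\varepsilon$, let $\varepsilon\downarrow0$, and use bounded convergence.

Next we determine $\sigma_k$. Take $\Theta=-\infty$ and $x\to+\infty$ in (6.7). Then

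$$
\mathbb P(\tau<\infty)=1-F_1(x)\sim p(x):=\tfrac12\int_x^\infty\mathrm{Ai}.
$$

The left side of (6.7) is $1-kp(x)+o(p(x))$. Since $\Phi_{-k}(\tau,-\infty)\to1$ uniformly in $\tau\ge x$, the right side is $1-(1-\sigma_k)p(x)+o(p(x))$. Therefore

$$
\sigma_k=1-k.
$$

Finally, iterate (6.7) using the strong Markov property. Successive explosions contribute the factors $1-k,\ 1+k,\ 1-k,\dots$, whose partial products lie in $[0,2]$. The remainder after $m$ steps is at most a constant times the probability of at least $m$ explosions, which tends to zero. Lemma 6.1 turns the result into (3.3).

For $k=1$, the weight in (3.3) is $\mathbf 1\{n=0\}$ and the third integral in (3.2) vanishes. This gives (1.1). ∎

*Proof of Corollary 3.4.* Let $J_j=\langle\zeta^jh_x\rangle$, so that $J_0=J$. Then

$$
\partial_xI_j=J_j+\tfrac\Theta2I_j,\qquad \partial_xJ=\langle Qh\rangle+\tfrac\Theta2J.
$$

The total derivatives $\partial_\zeta(hK)$ and $\partial_\zeta(\zeta hK)$ give

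$$
2J_1-2qJ+q'I_0+\Theta I_1=0,\qquad I_0+2J_2-2qJ_1+q'I_1+\Theta I_2=0.
$$

Eliminating $J_1$ and $J_2$ gives the stated system. ∎

*Proof of Corollary 3.5.* In (1.1), use the contour $\zeta=\zeta_*+s$ with $\arg s=\pm\pi/3$. For large $a$ we have $\zeta_*\ge a/2$, so (6.4) applies along it. The total exponent equals

$$
-\tfrac23a^3+\tfrac14x\Theta-\tfrac1{12}\Theta^3+as^2+\tfrac13s^3 .
$$

On the contour, $\operatorname{Re}(as^2+s^3/3)\le-a|s|^2/2$ and $\int e^{as^2}ds=\mathbf i\sqrt{\pi/a}$. Dropping $s^3/3$ and freezing the amplitude $\zeta(\zeta+q)^{-1/2}$ at $\zeta_*$ causes a relative error $O(a^{-1})$. So does replacing $q(x)$ by $\sqrt{-x/2}$, since their difference is bounded. This proves (3.4). ∎

## 7. Appendix B: The Airy formula

We show that both sides of (3.1) solve the same equation in $(w,y)$, where $y=2\mathbf it$:

$$
\phi_w=2y\,\phi_{yy}-\tfrac12y(y+w)\,\phi. \tag{7.1}
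$$

For a solution $\phi=\sum_{n\ge0}c_n(w)y^n$, equation (7.1) reads

$$
2n(n+1)c_{n+1}=c_n'+\tfrac12wc_{n-1}+\tfrac12c_{n-2}. \tag{7.2}
$$

A solution analytic near $y=0$ is therefore determined by $c_0$ and $c_1$.

### 7.1. The probabilistic side

Let $\mathcal U=\{w:|\operatorname{Re}w|<\operatorname{Im}w\}$ and $\eta=\operatorname{Im}w$.

**Lemma 7.1.** *Locally uniformly in $w\in\mathcal U$, $\mathbb E\,e^{\varepsilon|\mathcal G(w)|}$ is bounded for some $\varepsilon>0$. Moreover, $\mathbb E\,\mathcal G(w)=-\sqrt w+O(1/\eta)$ on $\mathcal U$.*

*Proof.* Let $s_N(w)$ be the conditional mean of $\mathcal G_N(w)$ given the eigenvalues. The GOE local law of Bourgade, Mody and Pain (2022, Theorem 1.1 and Remark 1.3) gives, after rescaling and for large $N$,

$$
\mathbb E|s_N(w)-d_N(w)|^p\le(Cp)^{p/2}\eta^{-p},\qquad p\ge1.
$$

Here $d_N(w)$ is deterministic and tends to $-\sqrt w$. In particular, $s_N(w)$ has uniformly sub-Gaussian tails.

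Next, $\mathcal G_N-s_N=\sum_jb_j(\xi_j^2-1)$, where $|b_j|\le1/\eta$ and $\sum_j|b_j|^2=|\operatorname{Im}s_N|/\eta$. Apply the chi-square moment generating function to the real and imaginary parts. For $\varepsilon\le\eta/8$,

$$
\mathbb E\bigl[e^{\varepsilon|\mathcal G_N-s_N|}\mid\lambda\bigr]\le4\exp\bigl(C\varepsilon^2|s_N|/\eta\bigr).
$$

Thus $\mathcal G_N(w)$ has an exponential moment bounded uniformly in $N$. Fatou's lemma and uniform integrability give the two claims. ∎

It follows that $\psi(w,y)=\mathbb E\,e^{-y\mathcal G(w)/2}$ is analytic near $\mathcal U\times\mathbf i[0,\infty)$. Here we also use $\operatorname{Im}\mathcal G(w)\le0$.

**Lemma 7.2.** *The function $\psi$ solves (7.1).*

*Proof.* The function

$$
U(x,\Theta)=\mathbb E\,n_\Theta(x)=\int_x^\infty\rho+\mathbb P\bigl(-\mathcal G(x)<\Theta\bigr)
$$

is continuous. By Lemma 6.1 and the strong Markov property, it equals the expectation of its value when $(t,X_t)$ leaves any bounded rectangle. It therefore agrees with the classical solution of the corresponding parabolic Dirichlet problem, and $\mathcal LU=0$.

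Write $\Xi_w=-\mathcal G(w)$, and integrate $\mathcal LU=0$ against $\varphi'(\Theta)$ for $\varphi\in C_c^\infty(\mathbb R)$. This gives

$$
\mathbb E\,\varphi(\Xi_x)-\mathbb E\,\varphi(\Xi_0)=\int_0^x\mathbb E\bigl[(\Xi_u^2-u)\varphi'(\Xi_u)-2\varphi''(\Xi_u)\bigr]du. \tag{7.3}
$$

By approximation, (7.3) holds for all Schwartz functions.

Choose $\varphi(\Theta)=\int\chi(t)e^{\mathbf it\Theta}dt$ with $\chi\in C_c^\infty(0,\infty)$. The functions $\varphi,\varphi',\varphi''$ and $\Theta^2\varphi'$ are bounded in the closed upper half-plane, which contains $\Xi_w$ when $\operatorname{Im}w\ge0$. Both sides of (7.3) thus extend to holomorphic functions of $x$ in the upper half-plane, continuous up to the real line. They agree on the real line, so they agree throughout.

For $w\in\mathcal U$, differentiate (7.3) in $w$ and use that $\chi$ is arbitrary. Lemma 7.1 justifies the interchanges. We obtain (7.1) for $y=2\mathbf it$ with $t>0$, and then in general by analyticity. ∎

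### 7.2. The explicit side

Put $z=w+\zeta^2$ and

$$
Y=\bigl(2\mathrm{Ai}(w)f'(z)-\mathrm{Ai}'(w)f(z)\bigr)f(z+y),\qquad H=\partial_zY,\qquad \phi(w,y)=-2\mathbf i\int_0^{e^{\mathbf i\pi/4}\infty}H\,d\zeta .
$$

The function $\phi$ is entire, and the right side of (3.1) is $\phi(w,2\mathbf it)$.

**Lemma 7.3.** *The function $\phi$ solves (7.1), and $\phi(w,0)=1$. With $b=\mathrm{Ai}+\mathbf i\,\mathrm{Bi}$,*

$$
-2\phi_y(w,0)=-\mathbf i\pi\Bigl[\mathrm{Ai}'(w)b'(w)-w\,\mathrm{Ai}(w)b(w)+\tfrac12\mathrm{Ai}(w)\Bigl(\tfrac23+\int_0^wb\Bigr)\Bigr]. \tag{7.4}
$$

*Proof.* Let $P=f(z)f(z+y)$. The equations for $f$ and $\mathrm{Ai}$ give

$$
H_{yy}=\tfrac14(z+y)H+\tfrac14Y,\qquad \frac{dH}{dw}=\tfrac12\mathrm{Ai}(w)\bigl(P+2\zeta^2P_z\bigr)+\tfrac14yY,
$$

where $d/dw$ is taken at fixed $\zeta$. Consequently,

$$
\frac{dH}{dw}-2yH_{yy}+\tfrac12y(y+w)H=\partial_\zeta\Bigl[\zeta\bigl(\tfrac12\mathrm{Ai}(w)P-\tfrac14yY\bigr)\Bigr].
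$$

The bracket vanishes at both ends of the contour, which proves (7.1).

Now let $\Pi=f^2$, so that $\Pi'''=z\Pi'+\frac12\Pi$. Define $W(w)=\int\Pi(w+\zeta^2)\,d\zeta$ along the same ray. Integration by parts gives $\int\zeta^2\Pi'\,d\zeta=-W/2$, and hence $W'''=wW'$.

As $w\to\mathbf i\infty$, Laplace's method at $\zeta=0$ gives $W\to0$ and

$$
W'(w)\sim\tfrac12\mathbf i\sqrt\pi\,w^{-1/4}e^{2w^{3/2}/3}.
$$

This identifies $W'$ as the decaying Airy solution $\frac\pi2b$. Since $b(w)=2e^{\mathbf i\pi/3}\mathrm{Ai}(e^{-2\pi\mathbf i/3}w)$ and $\int_0^\infty\mathrm{Ai}=\frac13$, we get

$$
W=\tfrac\pi2\Bigl(\tfrac23+\int_0^wb\Bigr).
$$

At $y=0$,

$$
H=\mathrm{Ai}(w)\Pi''-\mathrm{Ai}'(w)\Pi',\qquad H_y=\tfrac12\mathrm{Ai}(w)z\Pi'-\tfrac12\mathrm{Ai}'(w)\Pi'' .
$$

Integrating the first identity and using $\mathrm{Ai}\,b'-\mathrm{Ai}'b=\mathbf i/\pi$ gives $\phi(w,0)=1$. Integrating the second gives (7.4). ∎

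### 7.3. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Denote the right side of (7.4) by $m(w)$. We first show that $m(w)=\mathbb E\,\mathcal G(w)$ on $\mathcal U$.

By the Airy asymptotics, $m$ grows at most polynomially in the closed upper half-plane, and $m(w)=-\sqrt w+o(1)$ as $w\to\mathbf i\infty$. On the real line, $\operatorname{Im}m=-\pi\rho$ by (2.1).

On the other hand,

$$
\mathbb E\,\mathcal G(w)=\mathbb E\,\mathcal G(\mathbf i)+\int\Bigl(\frac1{w-x}-\frac1{\mathbf i-x}\Bigr)\rho(x)\,dx .
$$

This is holomorphic in the upper half-plane. Its imaginary part has polynomial growth and extends continuously to the real line with value $-\pi\rho$.

By reflection, $m-\mathbb E\,\mathcal G$ is entire and has a polynomially bounded imaginary part. It is therefore a polynomial. By Lemma 7.1 it tends to zero along the imaginary axis, so it vanishes.

Thus $\phi$ and $\psi$ have the same coefficients $c_0$ and $c_1$. By (7.2), they agree for $w\in\mathcal U$ and small $y$, and hence for all $y\in\mathbf i[0,\infty)$. For fixed $t\ge0$, both sides of (3.1) are holomorphic in the upper half-plane and continuous on its closure. So (3.1) holds there. ∎

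*Proof of Corollary 3.2.* Fix $t\ge0$ and take $y=2\mathbf it/\sqrt{|x|}$. On $z=x+\mathbf ir^2$, each of the four terms of $H$ is bounded by

$$
C|x|^{-1/4}|z|^{1/2}e^{-\sqrt{|x|}\,r^2}.
$$

After the substitution $r=|x|^{-1/4}s$, this gives an integrable bound independent of $x$. For fixed $s$, the ratios $f(z+y)/f(z)$ and $f'(z+y)/f'(z)$ both tend to $e^{-t}$. Dominated convergence gives

$$
\phi(x,y)-e^{-t}\phi(x,0)\to0.
$$

Since $\phi(x,0)=1$, the characteristic function of $\mathcal G(x)/\sqrt{|x|}$ tends to $e^{-|t|}$. ∎

## References

- M. Ablowitz and H. Segur (1977). Exact linearization of a Painlevé transcendent. *Phys. Rev. Lett.* 38.
- M. Aizenman and S. Warzel (2015). On the ubiquity of the Cauchy distribution in spectral problems. *Probab. Theory Related Fields* 163.
- J. Baik (2006). Painlevé formulas of the limiting distributions for nonnull complex sample covariance matrices. *Duke Math. J.* 133.
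- J. Baik, G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- J. Baik, R. Buckingham and J. DiFranco (2008). Asymptotics of Tracy–Widom distributions and the total integral of a Painlevé II function. *Comm. Math. Phys.* 280.
- J. Baik and E. Rains (2001). The asymptotics of monotone subsequences of involutions. *Duke Math. J.* 109.
- Z. Bao, D. Wang and Y. Zhu (2026). Eigenvector distribution of random matrices under critical finite-rank deformations. arXiv:2605.30779.
- A. Bloemendal and B. Virág (2013). Limits of spiked random matrices I. *Probab. Theory Related Fields* 156.
- P. Bourgade, K. Mody and M. Pain (2022). Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.* 390.
- A. Bykhovskaya, V. Gorin and S. Sodin (2025). How weak are weak factors? Uniform inference for signal strength in signal plus noise models. arXiv:2507.18554.
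- P. Deift and X. Zhou (1995). Asymptotics for the Painlevé II equation. *Comm. Pure Appl. Math.* 48.
- M. Dieng (2005). Distribution functions for edge eigenvalues in orthogonal and symplectic ensembles: Painlevé representations. *Int. Math. Res. Not.*
- P. Forrester (2006). Hard and soft edge spacing distributions for random matrix ensembles with orthogonal and symplectic symmetry. *Nonlinearity* 19.
- Y. Fyodorov and A. Nock (2015). On random matrix averages involving half-integer powers of GOE characteristic polynomials. *J. Stat. Phys.* 159.
- Y. Fyodorov and H.-J. Sommers (1997). Statistics of resonance poles, phase shifts and time delays in quantum chaotic scattering. *J. Math. Phys.* 38.
- S. Hastings and J. McLeod (1980). A boundary value problem associated with the second Painlevé transcendent and the Korteweg–de Vries equation. *Arch. Rational Mech. Anal.* 73.
- M. Jimbo and T. Miwa (1981). Monodromy preserving deformation of linear ordinary differential equations with rational coefficients II. *Physica D* 2.
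- B. Landon and T. Stojimirovic (2026). Multilevel limits of spiked random matrix corners processes. arXiv:2608.01531.
- M. Y. Mo (2012). Rank 1 real Wishart spiked model. *Comm. Pure Appl. Math.* 65.
- F. Olver (1974). *Asymptotics and Special Functions.* Academic Press.
- J. Ramírez, B. Rider and B. Virág (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24.
- I. Rumanov (2015). Classical integrability for beta-ensembles and general Fokker–Planck equations. *J. Math. Phys.* 56.
- B. Suleimanov (2008). "Quantizations" of the second Painlevé equation and the problem of the equivalence of its L–A pairs. *Theoret. Math. Phys.* 156.
- C. Tracy and H. Widom (1996). On orthogonal and symplectic matrix ensembles. *Comm. Math. Phys.* 177.
- D. Wang (2012). The largest eigenvalue of real symmetric, Hermitian and Hermitian self-dual random matrix models with rank one external source, Part I. *J. Stat. Phys.* 146.
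- W. Wasow (1965). *Asymptotic Expansions for Ordinary Differential Equations.* Interscience.
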